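# The splits suffice: fast converging tree reconstruction from unweighted quartets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fast converging quartet methods of Erdős, Steel, Székely and Warnow use the split that the Four-Point Method assigns to each quartet. They also use the width of the quartet, which tells them which splits to ignore. We show that fast convergence does not require the widths.

Consider the Neyman 2-state model on a binary tree with $n$ leaves, with mutation probabilities in a fixed interval $[f,g]\subset(0,1/2)$, and regard undefined distances as infinite. We give a polynomial time method that sees only the unweighted splits and recovers every tree, with high probability, from sequences of polynomial length. A second such method matches the sequence length bound of the Witness-Antiwitness Method up to a constant factor, provided that the length is at most a small power of $n$. Thus polylogarithmic length suffices for almost all trees. In contrast, on a uniformly random tree, maximizing the number of satisfied splits fails with high probability whenever the sequence length $k$ tends to infinity with $\log k=o(\sqrt n)$. If the distances are capped, the first method extends to the general Markov model, under fixed bounds on its parameters.

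## 1 Introduction

A quartet method reconstructs an evolutionary tree in two steps. It first estimates a split $xy|zw$ for each set of four species, and then assembles the splits into a tree. Splits of widely separated species are unreliable, and in a large tree they can be the overwhelming majority.

Erdős, Steel, Székely and Warnow [6, 7] dealt with this by recording the *width* of each quartet, that is, its largest estimated distance. For the Neyman 2-state model with mutation probabilities in a fixed interval $[f,g]$, the comparison in [7] is as follows.

1. The Naive Method uses the splits of the Four-Point Method and nothing else. Its guarantee requires a sequence length exponential in the diameter of the tree.

2. The Witness-Antiwitness Method (WAM) uses the same splits but discards the wide ones. It succeeds once
$$k\ \ge\ \frac{C\log n}{(1-2g)^{4\,depth(T)}},\tag{1}$$
which is polynomial in $n$ for all trees and polylogarithmic for almost all trees.

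The two methods differ both in their algorithms and in their input. We ask which difference accounts for the gain. *Given only the input of the Naive Method, with no indication of which splits are reliable, can one still converge fast?* We do not allow widths to be encoded by withholding splits: the Four-Point Method is run on every quartet, with no threshold.

The answer is yes. For the same model, with undefined distances regarded as infinite, we prove the following.

1. The *Impeachment Method* (IM) sees only the splits and runs in $O(n^6)$ time. It recovers every tree with high probability if $k\ge n^b$, where $b$ depends only on $f$ and $g$ (Theorem 5). It has no parameters, so it is absolute fast converging in the sense of [16].

2. The *Witness Counting Method* (WCM) sees only the splits and runs in polynomial time. It succeeds with high probability under a bound of the form (1), provided also that $k\le n^\kappa$, where $\kappa>0$ depends on $f$ (Theorem 6). This covers almost all trees under the uniform and Yule-Harding distributions.

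3. The tree satisfying the most splits is wrong with high probability if $k\to\infty$ and $\log k=o(\sqrt n)$, for a uniformly random tree. For a caterpillar the same holds if $k\to\infty$ and $\log k=o(n)$ (Theorem 3).

Both methods make use of the wrong splits. The Four-Point Method tends to group two distant leaves against two close ones, whatever the true split is. This is a form of long branch attraction [8]. It defeats the maximization in item 3, but it also reveals which leaves are close. Accuracy of the short distances alone does not allow the tree to be recovered from the splits (Theorem 2).

The closest earlier work is that of St. John, Warnow, Moret and Vawter [15]. They studied unweighted quartet methods, among them the $Q^*$ method [2] and quartet cleaning [3]. Their convergence guarantees are exponential in the diameter, and they gave evidence that cleaning needs such lengths. We know of no earlier polynomial guarantee for a method that sees only the four-point splits. Later fast converging methods, such as [5, 11, 13], use the distances themselves; some need shorter sequences than (1) when the edges are short. Work on noisy quartets, such as [1, 4], assumes independent errors with a bounded error rate, which does not describe the present input. Maximizing the number of satisfied splits is proposed in [7] and studied algorithmically in [9]. An analysis of slow convergence for Neighbor Joining is in [10].

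Several of our ingredients are old. Antiwitnesses, representatives and the outside-in construction come from [7]. The number of witnesses to a pair is the score of Sattath and Tversky [14], and Rhodes [12] showed that such counts give a tree metric when all splits are valid. The new ingredients are a rule that discredits false antiwitnesses, and an analysis of witness counts when most splits are unreliable.

The paper is organized as follows. Section 2 gives definitions, and Section 3 proves the two negative results. Sections 4 and 5 describe IM and WCM. Section 6 analyzes them under the Neyman model. Section 7 extends IM to the general Markov model with capped distances, and Section 8 lists what remains open.

## 2 Definitions

**Notation:** Logarithms are natural unless a base is shown, and $t^+=\max(t,0)$. Asymptotic statements refer to $n\to\infty$ with the bounds on the model parameters fixed.

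**Definitions: (I) Trees.** Trees are unrooted and binary, with leaves labelled $1,\dots,n$. We write $L(u,v)$ for the number of edges between vertices $u$ and $v$. If the edges have lengths, $D_{uv}$ is the length of this path. A split $xy|zw$ is *valid* if the $xy$ and $zw$ paths are disjoint. The set of valid splits is $Q(T)$.

Deleting an edge leaves two rooted *edi-subtrees*. The *depth* of an edi-subtree is the least number of edges from its root to one of its leaves. Its *representative* is the lowest numbered leaf attaining this minimum. We let $depth(T)$ be the largest depth of an edi-subtree cut off by an internal edge. An edi-subtree of depth $h$ has at least $2^h$ leaves, so $depth(T)\le\log_2n$.

The *branches* at an internal vertex $v$ are the three components of $T-v$; they are edi-subtrees. If $v$ is an inner vertex of a path, its *side branch* is the branch that avoids the path. The representative of that branch is its *side representative*.

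Deleting an internal edge with its endpoints leaves four edi-subtrees. The valid split of their representatives is a *representative split*, and $R_T$ is the set of these splits. Two leaves of a representative split satisfy $L(x,y)\le 2\,depth(T)+3$.

We use the following results from [6, 7] (see Theorem 3, Section 4.3 and Theorem 10 of [7]).

**Theorem 1** (i) *If $R_T\subseteq Q(T')$, then $T'=T$.*

(ii) *There is an $O(n^5)$ time algorithm DCTC with the following properties. Given a set $Q$ of splits, it returns a tree $T'$ only if $T'$ is the unique tree with $Q\subseteq Q(T')$. It returns $T$ whenever $R_T\subseteq Q\subseteq Q(T)$.*

(iii) *Under the uniform and Yule-Harding distributions, $depth(T)=O(\log\log n)$ with probability $1-o(1)$.*

**(II) The Neyman model.** Each edge $e$ has a mutation probability $\mu(e)\in[f,g]$, where $0<f\le g<1/2$. Each vertex $v$ receives a sequence $\sigma_v\in\{\pm1\}^k$ with independent sites. We use the standard *cluster description* of the model. At each site, every edge $e$ is kept independently with probability $1-2\mu(e)$, and each resulting cluster gets an independent uniform sign. Two vertices $u,v$ share a cluster at a given site with probability at most $(1-2f)^{L(u,v)}$.

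**(III) Distances.** Give $e$ the length $-\log(1-2\mu(e))$. All lengths lie in $[\lambda_0,\lambda_1]$, where $\lambda_0=-\log(1-2f)$ and $\lambda_1=-\log(1-2g)$. The empirical correlation $\hat c_{xy}=\langle\sigma_x,\sigma_y\rangle/k$ has mean $e^{-D_{xy}}$. Put
$$d_{xy}=-\log\hat c_{xy}\ \text{ if }\hat c_{xy}>0,\qquad d_{xy}=\infty\ \text{ otherwise}.\tag{2}$$
Where finite, this is twice the corrected distance of [7]. The factor does not affect any split.

**(IV) The table.** The *sum* of the split $xy|zw$ is $d_{xy}+d_{zw}$. The Four-Point Method returns the split whose sum is strictly smaller than the other two, if there is one. The *table* $Q$ is the set of splits returned on all quartets. It is the only input of our methods.

In Sections 4 and 7 we also allow a *tie-broken table*. If the smallest sum of a quartet is finite and attained more than once, such a table may contain any one split attaining it.

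For leaves $x,y$, a split $xy|pq\in Q$ is a *witness* to $xy$, and a split $xp|yq\in Q$ is an *antiwitness* to $xy$.

## 3 Two approaches that do not work

The usual proofs of fast convergence need only that short distances are accurate and that long distances look long [5, 11]. When only the table is available, this is not enough.

**Theorem 2** *For every $M>0$ there are distinct caterpillars $T,T'$ on the same leaves, with edge lengths in $[1,2]$ and path metrics $D,D'$, and matrices $d,d'$ with the same table, with the following property. We have $d_{xy}=D_{xy}$ if $D_{xy}\le M$, and $M<d_{xy}\le\infty$ otherwise. The same holds for $d'$ and $D'$.*

**Proof.** Take a caterpillar on a leaf set $X$ with all edges of length 2. Choose two internal edges whose midpoints $m,m'$ are more than $4M+4$ apart. Form $T$ and $T'$ by joining a new leaf $y$ to $m$ and to $m'$ respectively, by an edge of length 1.

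On $X$, let $d$ and $d'$ equal $D$ where $D\le M$, and $\infty$ elsewhere. For $u\in X$ put
$$(d_{yu},d'_{yu})=\begin{cases}(D_{yu},\ M+D_{yu})&\text{if }D_{yu}\le M,\\ (M+D'_{yu},\ D'_{yu})&\text{if }D'_{yu}\le M,\\ (\infty,\infty)&\text{otherwise.}\end{cases}$$

Consider a quartet $\{y,u,v,w\}$. Suppose that $d_{yu}+d_{vw}$ and $d_{yv}+d_{uw}$ are both finite, with $u$ in the first case and $v$ in the second. Then $D_{mm'}\le D_{mu}+D_{uw}+D_{wv}+D_{vm'}\le4M$, which is false. Hence passing from $d$ to $d'$ shifts all finite sums of a quartet by the same amount, and the tables agree. □

The most obvious use of the table is to look for the tree that agrees with it best. This fails until the sequences are very long.

**Theorem 3** *In the Neyman model with distances (2), let $k\to\infty$ and suppose that either*

(a) *$T$ is a caterpillar and $\log k=o(n)$, or*

(b) *$T$ is uniformly random and $\log k=o(\sqrt n)$.*

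*Then with probability $1-o(1)$ some tree $T'$ has $|Q\cap Q(T')|>|Q\cap Q(T)|$. In particular, the Naive Method does not return $T$.*

**Proof.** Put $L_0=\lceil2\log k/\lambda_0\rceil$, so that $k(1-2f)^{L_0}\le1/k$. We first find an internal edge with two properties:

- its neighboring subtrees have leaf sets $A,\{i\}$ at one end and $\{j\},B$ at the other;
- every leaf has only $o(\min(|A|,|B|))$ leaves within $L_0$ edges of it.

In case (a), take a middle edge.

In case (b), two given leaves are within $\epsilon\sqrt n$ edges with probability $O(\epsilon^2)$ (see the proof of Theorem 13 in [7]). So the expected number of ordered pairs within $2L_0$ edges is $O(nL_0^2)$. A ball of radius $L_0$ with $s$ leaves supplies $s^2$ such pairs. By Markov's inequality, with probability $1-o(1)$ every such ball has at most $\epsilon_nn$ leaves, where $\epsilon_n=(L_0^2/n)^{1/4}\to0$.

Choose $J\to\infty$ with $2^J\epsilon_n\to0$. Root $T$ at leaf 1 and descend, always into the larger subtree, until its size first drops to at most $2n/3$. This size exceeds $n/3$. Now descend $J$ more steps. Given the leaf sets seen so far, the current subtree is uniform on its $N$ leaves. It therefore splits off a single leaf with probability $N/(2N-3)>1/2$. With probability $1-o(1)$, two consecutive steps split off single leaves $i$ and $j$. The edge between these steps has $|A|\ge n/3$ and $|B|\ge n/(3\cdot2^J)$, as required.

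Let $T'$ arise by the interchange at this edge that makes $i,j$ a cherry. The only valid splits that change are $ai|jb$, with $a\in A$ and $b\in B$, and they become $ij|ab$. Put
$$X_{ab}=\mathbf 1[ij|ab\in Q]-\mathbf 1[ai|jb\in Q].$$
It suffices to show that the average $\bar X$ of these variables is positive.

Let $m(\sigma_i,\sigma_j)$ be the mean of $X_{ab}$ when $\sigma_a,\sigma_b$ are replaced by independent uniform sequences. With probability $1-o(1)$ we have $\hat c_{ij}\ge(1-2g)^3/2$; assume this. For uniform $\sigma_a,\sigma_b$, the four correlations between $\{a,b\}$ and $\{i,j\}$ are at most $k^{-0.4}$ in absolute value with probability $1-o(1)$. In that event, $\hat c_{ab}\ge k^{-0.7}$ implies $ij|ab\in Q$. So this split has probability at least $1/2-o(1)$.

Outside an event of probability $o(1)$, the split $ai|jb$ requires both $\hat c_{ab}<k^{-0.7}$ and $\hat c_{ai}>0$. These two events are independent, so this split has probability at most $1/4+o(1)$. Thus $m\ge1/4-o(1)$.

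Finally, choose $a,a'\in A$ and $b,b'\in B$ uniformly and independently. With probability $1-o(1)$, none of these four leaves shares a cluster, at any site, with another of them or with $i$ or $j$. Given such leaves and clusters, their sequences are independent, uniform, and independent of $(\sigma_i,\sigma_j)$. Therefore
$$\mathbb E(\bar X-m)^2=\mathbb E\big[(X_{ab}-m)(X_{a'b'}-m)\big]=o(1),$$
and $\bar X>0$ with probability $1-o(1)$. □

## 4 The Impeachment Method (IM)

### 4.1 Introduction

If all splits are valid, two edi-subtrees are siblings exactly when their representatives have no antiwitness among the other representatives. In the table, however, true siblings can have many antiwitnesses, produced by distant leaves. We show that these can be recognized by consulting two more leaves.

**Definition 1:** An antiwitness $xp|yq$ to $xy$ is *impeached* if there are distinct leaves $z,w\notin\{x,y,p,q\}$ and a choice of $r\in\{p,q\}$ such that $Q$ contains
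$$xy|zw,\quad xy|pz,\quad xy|qz,\quad xy|pw,\quad xy|qw,\qquad xz|wr,\quad yz|wr.\tag{3}$$

The first five splits say that $z$ and $w$ support the pair $xy$, against both $p$ and $q$. The last two say that $z$ and $w$ branch off, in this order, on the way from $xy$ to $r$.

If the antiwitness is false, leaves at an intermediate distance will do this. If it is true and its four leaves are close, only distant leaves can give the first five splits. But two distant leaves are grouped with each other, which contradicts the last two.

**The IM algorithm**

♢ Start with every leaf as a rooted subtree. Let $S$ always denote the set of representatives of the current subtrees.

♢ While $|S|>3$ do:

- Find $x,y\in S$ such that every antiwitness $xp|yq$ with $p,q\in S$ is impeached. If there is no such pair, return *Fail*.
- Join the subtrees of $x$ and $y$ under a new root, and update $S$.

♢ Join the last three subtrees to a common vertex, and return the tree.

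The leaves $z,w$ in (3) need not belong to $S$. So impeachment can be decided in advance for all antiwitnesses, in $O(n^6)$ time. The rest takes $O(n^5)$ time.

### 4.2 Definitions and preliminary material

The analysis in this section is deterministic. Let $T$ have edge lengths in $[\lambda_0,\lambda_1]$, and put
$$\Delta=\lambda_1(depth(T)+1).$$
The representative of each branch at an internal vertex $v$ is within distance $\Delta$ of $v$.

**Definition 2:** Let $M>0$ and $E\ge\lambda_0/2$, and put $K=\Delta+E$. A symmetric matrix $d$ with zero diagonal is *$(M,E)$-admissible* if:

(A1) $|d_{xy}-D_{xy}|<\lambda_0/2$ whenever $D_{xy}\le M$;

(A2) either $|d_{xy}-M|\le E$ or $d_{xy}=\infty$, whenever $D_{xy}>M$;

(A3) for all leaves $p,q$, every path of length at least $K$ has an inner vertex whose side representative $z$ has $d_{zp}<\infty$ and $d_{zq}<\infty$.

Since $K>\lambda_1$, condition (A3) is automatic if $d$ is finite. Write $\bar D=\min(D,M)$. This is a metric, and we call $\bar D_{xy}+\bar D_{zw}$ the *capped sum* of $xy|zw$.

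**Lemma 1** *Let $Q$ be a possibly tie-broken table of an $(M,E)$-admissible matrix $d$.*

(i) *If the six distances $D$ in a quartet are at most $M$, then $Q$ contains its valid split and no other. This uses only (A1).*

(ii) *Suppose $d_{xy},d_{zw}$ are finite, and the capped sum of $xy|zw$ is smaller than both other capped sums by more than $4E$. Then $xy|zw\in Q$.*

(iii) *If $xy|zw\in Q$, then $d_{xy},d_{zw}$ are finite. If $d_{xz},d_{yw}$ are finite too, then*
$$\bar D_{xy}+\bar D_{zw}\le\bar D_{xz}+\bar D_{yw}+4E.$$

**Proof.** Under $D$, the sum of the valid split is smaller than the others by at least $2\lambda_0$. Each comparison involves four errors smaller than $\lambda_0/2$, which gives (i). For (ii) and (iii), note that $d\ge\bar D-E$ for all pairs, and $d\le\bar D+E$ wherever $d$ is finite. □

### 4.3 Proof of correctness of IM

Throughout this subsection $d$ is $(M,E)$-admissible and $M\ge72K$.

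Call a stage of the algorithm *correct* if its subtrees are disjoint edi-subtrees of $T$ covering all leaves. Consider a correct stage with $|S|\ge4$. The subtree represented by $x$ is a branch at a vertex $u(x)$ lying outside all current subtrees. Call $x,y\in S$ *siblings* if $u(x)=u(y)$.

The representative of any branch at $u(x)$ belongs to $S$. Indeed, it lies in a current subtree contained in that branch, and it is then also the representative of that subtree.

**Lemma 2** *If $x,y\in S$ are not siblings, then some antiwitness $xp|yq$ with $p,q\in S$ is not impeached.*

**Proof.** Put $u=u(x)$ and $v=u(y)$. Let $p,q\in S$ be the side representatives of $u$ and $v$ on the $xy$ path. Then $x,p$ are within $\Delta$ of $u$, and $y,q$ are within $\Delta$ of $v$. The split $xp|yq$ is valid.

This split belongs to $Q$. If $D_{uv}\le M-2\Delta$, apply Lemma 1(i). Otherwise its capped sum is at most $4\Delta$ and the other two are at least $2(M-2\Delta)$, so Lemma 1(ii) applies.

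Suppose it is impeached by $z,w,r$. By (3), the entries $d_{xz},d_{yz},d_{zw}$ are finite. Apply Lemma 1(iii) to $xy|pz$ and to $xy|qz$:
$$\bar D_{xy}+\bar D_{pz}\le2\Delta+\bar D_{yz}+4E,\qquad \bar D_{xy}+\bar D_{qz}\le2\Delta+\bar D_{xz}+4E.$$
Add these, using $\bar D_{pz}\ge\bar D_{xz}-2\Delta$ and $\bar D_{qz}\ge\bar D_{yz}-2\Delta$. We obtain $\bar D_{xy}\le4K$, so $D_{xy}\le4K$. Hence $x,y,p,q$ are pairwise within $6K$.

Suppose $z$ is within $M$ of all four. Then $xy|pz$ and $xy|qz$ are valid by Lemma 1(i). The first places $z$ in the side branch of $u$, and the second places it in the side branch of $v$. This is impossible. So $z$ is farther than $M$ from one of the four leaves, and hence farther than $M-6K$ from each. The same argument applies to $w$.

Now apply Lemma 1(iii) to $xz|wr$. Both $d_{xr}$ and $d_{zw}$ are finite, so
$$2(M-6K)\le\bar D_{xz}+\bar D_{wr}\le\bar D_{xr}+\bar D_{zw}+4E\le6K+M+4K.$$
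This gives $M\le22K$, a contradiction. □

**Lemma 3** *If $x,y\in S$ are siblings, then every antiwitness $xp|yq$ with $p,q\in S$ is impeached.*

**Proof.** Put $u=u(x)=u(y)$. The leaves $x,y$ are within $\Delta$ of $u$, and $p,q$ lie in the third branch at $u$. The antiwitness is invalid, so by Lemma 1(i) one of $p,q$ is farther than $M/2\ge36K$ from $u$. Call it $r$, and call the other $r'$.

For $a>0$ with $a+K\le35K$, consider the part of the $ur$ path from the last vertex at distance at most $a$ from $u$ to the first at distance at least $a+K$. Apply (A3) to it, for $a=4K,14K,34K$. We get side representatives $z_1,z_2,z_3$ with finite $d$-distances to $p$ and $q$. They branch off the path at distances $s_1,s_2,s_3$ from $u$, where
$$4K<s_1<5K,\qquad14K<s_2<15K,\qquad34K<s_3<35K.\tag{4}$$
Also $s_i<D_{uz_i}\le s_i+\Delta$.

*Step 1.* Let $z=z_i$, and let $t\in\{p,q\}$ be different from $z$. We claim that $xy|tz\in Q$, except possibly when
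$$t=r'\quad\text{and}\quad M<D_{ut}+D_{uz}\le M+4E.\tag{5}$$
The split $xy|tz$ is valid, and $D_{xy},D_{xz},D_{yz}\le M$. There are three cases.

- If $D_{ut}+D_{uz}\le M$, then $D_{tz},D_{xt},D_{yt}\le M$, since $D_{uz}>\Delta$. Lemma 1(i) applies.

- If $t=r$ and $D_{ur}+D_{uz}\le M+4E$, then $D_{rz}=D_{ur}+D_{uz}-2s_i\le M$. Also $D_{xr},D_{yr}\le\Delta+M+4E-D_{uz}\le M$. Again Lemma 1(i) applies.

- If $D_{ut}+D_{uz}>M+4E$, use $\bar D_{tz}\le M$ to get
$$\bar D_{xt}+\bar D_{yz}-\bar D_{xy}-\bar D_{tz}\ \ge\ \min\big(D_{ut}+D_{uz}-M,\ D_{uz}-\Delta\big)\ >\ 4E.$$
The same holds with $x$ and $y$ exchanged, so Lemma 1(ii) applies.

This proves the claim.

The three values $D_{uz_i}$ differ pairwise by more than $4E$, so (5) holds for at most one $i$. If $r'$ is itself one of the $z_i$, then (5) holds for none, since then $D_{ur'}+D_{uz}<72K\le M$. In either case we can choose $z=z_i$ and $w=z_j$ with $i<j$, both different from $r'$ and neither satisfying (5). Then $Q$ contains $xy|pz$, $xy|qz$, $xy|pw$ and $xy|qw$. It also contains $xy|zw$, by Lemma 1(i).

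*Step 2.* We show that $xz|wr\in Q$; the proof for $yz|wr$ is the same. The distances among $x,z,w$ are at most $M$. Since $s_j-s_i>\Delta$, we have $D_{wr}\le D_{zr}$ and $D_{wr}\le D_{xr}$. Therefore the capped sums of $xr|zw$ and $xw|zr$ exceed that of $xz|wr$ by at least
$$D_{zw}-D_{xz}\ge s_j-2s_i-\Delta\qquad\text{and}\qquad D_{xw}-D_{xz}\ge s_j-s_i-\Delta,$$
respectively. By (4), both quantities exceed $4K-\Delta>4E$. As $d_{xz}$ and $d_{wr}$ are finite, Lemma 1(ii) applies.

All seven splits in (3) are thus present. □

**Theorem 4** *Let $T$ have edge lengths in $[\lambda_0,\lambda_1]$, and let $d$ be $(M,E)$-admissible with $M\ge72(\Delta+E)$. Given a possibly tie-broken table of $d$, IM returns $T$.*

**Proof.** The initial stage is correct. At a correct stage with $|S|\ge4$ there is a pair of siblings, since a binary tree has a cherry. By Lemmas 2 and 3, the pairs that pass the test are exactly the siblings. Joining siblings gives another correct stage. When three subtrees remain, they are the three branches at one vertex. □

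## 5 The Witness Counting Method (WCM)

When the sequences are short, almost all pairs of leaves look unrelated. The number of witnesses to $xy$ then measures the correlation of $x$ and $y$, and can replace their distance. Define
$$G(x,y)=\frac{2}{n^2}\,\big|\{\text{witnesses to }xy\text{ in }Q\}\big|.$$

**The WCM algorithm**

♢ For each value $t$ taken by $G$, let $Q_t$ consist of the splits in $Q$ all six of whose pairs have $G\ge t$.

♢ Run DCTC on each $Q_t$. Return the first tree found, or *Fail* if there is none.

This takes polynomial time.

**Lemma 4** *If $R_T\subseteq Q_t\subseteq Q(T)$ for some real $t$, then WCM returns $T$.*

**Proof.** The set $Q_t$ is among those examined, and DCTC returns $T$ on it. Suppose DCTC returns $T'$ on some $Q_{t'}$. If $Q_{t'}\subseteq Q_t$, then $Q_{t'}\subseteq Q(T)$, so $T'=T$ by Theorem 1(ii). Otherwise $R_T\subseteq Q_t\subseteq Q_{t'}\subseteq Q(T')$, so $T'=T$ by Theorem 1(i). □

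## 6 How IM and WCM perform under the Neyman 2-state model

Fix $\delta\in(0,1/2]$ with $-\log(1-\delta)<\lambda_0/2$. Put
$$\eta=\sqrt{6\log n/k},\qquad e^{-M}=\eta/\delta.\tag{6}$$
By Hoeffding's inequality, with probability at least $1-1/n$,
$$|\hat c_{xy}-e^{-D_{xy}}|\le\eta\quad\text{for all leaves }x,y.\tag{7}$$
When (7) holds, pairs with $D_{xy}\le M$ have relative error at most $\delta$, so (A1) holds. Pairs with $D_{xy}>M$ have $\hat c_{xy}\le(1+\delta)e^{-M}$, so $d_{xy}>M-\lambda_0/2$.

### 6.1 Sequence length needed by IM

We first establish (A3).

**Lemma 5** *There is $C_1=C_1(f)$ such that the following holds with probability $1-O(1/n)$, when $k\ge n$ and $\ell=\lceil C_1\log n\rceil$. For all leaves $p,q$, every path with at least $\ell+2$ inner vertices has a side representative $z$ with $\hat c_{zp}>0$ and $\hat c_{zq}>0$.*

**Proof.** Fix $p,q$ and the path. Choose inner vertices $v_1,\dots,v_\ell$ whose side branches contain neither $p$ nor $q$, and let $z_i$ be their side representatives. Put $B=\sqrt{32/f}$. Call $i$ *good* if $\langle\sigma_{v_i},\sigma_p\rangle$ and $\langle\sigma_{v_i},\sigma_q\rangle$ are both at least $-B\sqrt k$.

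We first show that at least half of the indices are good. Let $H$ be a set of $h=\lceil\ell/4\rceil$ indices. At a single site, the variable $Y=\sigma_p\sum_{i\in H}\sigma_{v_i}$ has $|Y|\le h$ and $\mathbb EY\ge0$. Since the $v_i$ lie on a path,
$$\mathbb EY^2\le h\Big(1+2\sum_{j\ge1}(1-2f)^j\Big)\le h/f.$$
By Bernstein's inequality, the sum of $Y$ over all sites is below $-Bh\sqrt k$ with probability at most
$$\exp\Big(-\frac{B^2h}{2/f+4Bh/(3\sqrt k)}\Big)\le e^{-8h}\le e^{-2\ell}$$
for large $n$. Take a union bound over at most $2^\ell$ sets $H$, for $p$ and for $q$. Except with probability $2e^{-\ell}$, fewer than $h$ indices fail for each of these leaves, so at least $\ell/2$ are good.

Let $I$ be the set of sites at which $p$ and $q$ agree. Except with probability $e^{-k/18}$, we have $|I|\ge k/3$.

Condition on all sequences outside the $\ell$ side branches, and assume that neither exception occurs. The sequences $\sigma_{z_i}$ are now independent. Each arises from $\sigma_{v_i}$ by independent flips with a common probability in $[f,1/2)$.

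For a good $i$, let $U$ and $V$ be the sums of $\sigma_{z_i}\sigma_p$ over the sites in $I$ and outside $I$. They are independent, and
$$k\hat c_{z_ip}=U+V,\qquad k\hat c_{z_iq}=U-V.$$
Both expressions have conditional mean at least $-B\sqrt k$. So both are positive if
$$U-\mathbb EU>(B+2)\sqrt k\quad\text{and}\quad|V-\mathbb EV|\le2\sqrt k.$$
The second event has probability at least $3/4$, by Chebyshev's inequality. The variance of $U$ is at least $2fk/3$, so by the Berry-Esseen theorem the first has probability bounded below in terms of $f$. Thus each good index succeeds, independently, with probability at least some $c_1(f)>0$.

The total failure probability is at most $2e^{-\ell}+e^{-k/18}+(1-c_1)^{\ell/2}$. This is at most $n^{-5}$ when $C_1$ and $n$ are large. There are $O(n^4)$ choices of $p,q$ and the path. □

**Theorem 5** *For fixed $0<f\le g<1/2$ there is a constant $b$ with the following property. For every Neyman model tree $T$ with mutation probabilities in $[f,g]$ and every $k\ge n^b$, IM applied to the table of the distances (2) returns $T$ with probability $1-O(1/n)$.*

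**Proof.** Take $b\ge6$ and $n$ large, and define $M$ by (6).

For a pair with $D_{xy}>M$, the number of disagreeing sites is binomial with parameter in $[1/4,1/2]$. So each value of $\hat c_{xy}$ has probability $O(k^{-1/2})$. The possible values are spaced $2/k$ apart, whence
$$\mathbb P\big[0<\hat c_{xy}<k^{-1/2}n^{-3}\big]=O(n^{-3}+k^{-1/2})=O(n^{-3}).$$
With probability $1-O(1/n)$, therefore, every finite $d_{xy}$ with $D_{xy}>M$ is at most $\frac12\log k+3\log n\le M+4\log n$.

Put $E=\max\{4\log n,\ \lambda_1(\ell+3)\}$, with $\ell$ as in Lemma 5. The preceding bound and (7) give (A1) and (A2). A path of length at least $K>E$ has at least $\ell+2$ inner vertices, so Lemma 5 gives (A3).

Finally, $\Delta+E=O(\log n)$, whereas $M=\frac12\log k-O(\log\log n)$. For a sufficiently large constant $b$, Theorem 4 applies. □

### 6.2 Sequence length needed by WCM

For $\alpha,\beta\in\{\pm1\}^k$, let $F(\alpha,\beta)$ be the probability that the Four-Point Method returns $\alpha\beta|\xi\zeta$ when $\xi,\zeta$ are independent uniform sequences. Put $\pi_k=\mathbb P[\langle\xi,\zeta\rangle>0]$. The next lemma shows that $F$ determines the correlation of $\alpha$ and $\beta$ up to a constant factor, as long as it exceeds $k^{-1/2}$.

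**Lemma 6** *There are absolute constants $0<c_0<1\le C_0$ such that the following holds for large $k$. Let $\rho=\langle\alpha,\beta\rangle/k$. If $\rho>0$, then*
$$c_0\min\Big(1,\frac1{\rho\sqrt k}\Big)\ \le\ \pi_k-F(\alpha,\beta)\ \le\ \frac{C_0}{\rho\sqrt k}.$$
*If $\rho\le0$, then $\pi_k-F(\alpha,\beta)\ge c_0$.*

**Proof.** If $\rho\le0$, then $F=0$, while $\pi_k\to1/2$. So let $\rho>0$.

Put $N=\langle\xi,\zeta\rangle$, $A=\langle\alpha,\xi\rangle$ and $B=\langle\beta,\zeta\rangle$. The split is returned exactly when $k\rho N$ exceeds both $A^+B^+$ and the same expression with $\xi,\zeta$ exchanged. Hence $\pi_k-F$ lies between $\gamma$ and $2\gamma$, where
$$\gamma=\mathbb P\big[0<N\le A^+B^+/(k\rho)\big].$$

Condition on $\xi$. Suppose it agrees with $\beta$ at $k_1$ sites and disagrees at $k_2$ sites. Both numbers are at least $k/3$, except with probability $2e^{-k/18}$. We have $B=U+V$ and $N=U-V$, where $U,V$ are independent sums of $k_1$ and $k_2$ uniform signs.

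We use two standard consequences of Stirling's formula. Let $k/3\le m\le k$. A sum of $m$ uniform signs equals $u$ with probability $O(k^{-1/2}e^{-u^2/(4k)})$. If $|u|\le3\sqrt k$ and $u\equiv m\pmod2$, this probability is also $\Omega(k^{-1/2})$.

For the upper bound, let $s,j$ be positive integers. The event $B=s$, $N=j$ forces $U=(s+j)/2$ and $V=(s-j)/2$. Its conditional probability is therefore $O(k^{-1}e^{-s^2/(16k)})$. Summing over $j\le A^+s/(k\rho)$ and then over $s$ gives $O(A^+/(k\rho))$. Since $\mathbb EA^+\le\sqrt k$, we obtain $\gamma=O(1/(\rho\sqrt k))$.

For the lower bound, with probability at least $1/10$ we have $A\ge\sqrt k$ and $k_1,k_2\ge k/3$. Put $J=\min(4/\rho,\sqrt k)\ge4$. There are at least $J/4$ integers $j\in(0,J]$ with $j\equiv k\pmod2$. For each, there are at least $\sqrt k/5$ integers $u\equiv k_1\pmod2$ with
$$4\sqrt k\le2u-j\le5\sqrt k.$$
Each outcome $(U,V)=(u,u-j)$ has probability $\Omega(1/k)$ and satisfies $0<N\le4/\rho\le AB/(k\rho)$. Thus $\gamma=\Omega(J/\sqrt k)$. □

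Next we show that the other leaves of the tree can play the role of $\xi$ and $\zeta$.

**Lemma 7** *There is $\kappa=\kappa(f)>0$ such that, if $\log n\le k\le n^\kappa$, then with probability $1-o(1)$*
$$|G(x,y)-F(\sigma_x,\sigma_y)|\le\frac1{4\sqrt k}\quad\text{for all leaves }x\ne y.$$

**Proof.** Put $m=k^3$ and $\epsilon=1/(10\sqrt k)$. Choose $2m$ *probes* $p_1,q_1,\dots,p_m,q_m$ uniformly and independently among the leaves. Let $\hat G(x,y)$ be the fraction of indices $j$ for which $x,y,p_j,q_j$ are distinct and $xy|p_jq_j\in Q$.

Given the sequences, $\hat G(x,y)$ is an average of independent indicators with mean $G(x,y)$. By Hoeffding's inequality, $|\hat G-G|\le\epsilon$ for all pairs, except with probability $n^2e^{-k^2/50}=o(1)$.

At most $2^h$ leaves lie within $h$ edges of a given leaf. Taking $h=\frac12\log_2n$, we see that two probes share a cluster at a given site with probability at most
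$$2^h/n+(1-2f)^h\le2n^{-8\kappa},$$
for a suitable $\kappa=\kappa(f)>0$. So, except with probability $O(m^2kn^{-8\kappa})=o(1)$, no two probes share a cluster at any site. Condition on probes and clusters with this property.

Fix $x,y$. At each site their clusters contain at most two probes. Hence at most $2k$ pairs $(p_j,q_j)$ meet a cluster of $x$ or $y$ at any site. The sequences of the remaining probes are independent, uniform, and independent of $(\sigma_x,\sigma_y)$. Hoeffding's inequality and a union bound give, with probability $1-o(1)$,
$$|\hat G(x,y)-F(\sigma_x,\sigma_y)|\le\epsilon+2k/m\quad\text{for all }x\ne y.$$
Finally, $2\epsilon+2k/m\le1/(4\sqrt k)$ for large $k$. □

**Theorem 6** *For fixed $0<f\le g<1/2$ there are constants $C,\kappa>0$ with the following property. Let $T$ be a Neyman model tree with mutation probabilities in $[f,g]$, and suppose that*
$$\frac{C\log n}{(1-2g)^{4\,depth(T)}}\ \le\ k\ \le\ n^\kappa.$$
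*Then WCM applied to the table of the distances (2) returns $T$ with probability $1-o(1)$. In particular, a polylogarithmic $k$ suffices for almost all trees under the uniform and Yule-Harding distributions.*

**Proof.** Put $\tau=\frac12(1-2g)^{2\,depth(T)+3}$ and $R=2C_0/c_0$. Choose $C\ge1$ so large that $\eta\le\delta\tau/(2R)$ in (6). This implies $\tau\sqrt k\ge R$. Assume (7) and the conclusion of Lemma 7, and set
$$t=\pi_k-\frac{C_0}{\tau\sqrt k}-\frac1{4\sqrt k}.$$

Two leaves of a representative split have $e^{-D_{xy}}\ge2\tau$, and so $\hat c_{xy}\ge\tau$. By Lemma 6, they have $G(x,y)\ge t$.

If $\hat c_{xy}\le\tau/R$, then Lemma 6 gives
$$G(x,y)\le\pi_k-\frac{2C_0}{\tau\sqrt k}+\frac1{4\sqrt k}<t.$$
So every pair with $G(x,y)\ge t$ has $\hat c_{xy}>\tau/R\ge2\eta/\delta$. By (7) it has $e^{-D_{xy}}\ge\eta/\delta$, that is, $D_{xy}\le M$.

By Lemma 1(i), $Q$ contains exactly the valid split of every quartet whose six pairs have $G\ge t$. Hence $R_T\subseteq Q_t\subseteq Q(T)$, and Lemma 4 applies. The last assertion follows from Theorem 1(iii). □

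### 6.3 Comparison of the methods

The following table summarizes the results for the Neyman model with fixed $f,g$ and distances (2). Entries give sufficient sequence lengths, except in the row for the most consistent tree, where $k\to\infty$ is assumed.

| method | input | worst case | uniformly random tree |
|---|---|---|---|
| WAM [7] | splits and widths | polynomial | polylog |
| most consistent tree | splits | fails if $\log k=o(n)$ | fails if $\log k=o(\sqrt n)$ |
| IM | splits | polynomial | polynomial |
| WCM | splits | no claim | polylog (for $k\le n^\kappa$) |

## 7 Extension to general stochastic models

If the distances are capped, IM alone has both the polynomial and the polylogarithmic guarantee, with no upper limit on $k$. This also holds beyond the Neyman model.

Consider the general Markov model of [7, Section 7], with independent sites, $\nu$ states, and a root that is not a leaf. Assume that every transition matrix has determinant in a fixed interval $[a_0,a_1]\subset(0,1)$. Assume also that every state has probability at least a fixed $\epsilon>0$ at every vertex.

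Let $F_{xy}$ be the joint distribution matrix of the states at leaves $x,y$. By Lemma 4 of [7] and the edge weights given in its proof, $D_{xy}=-\log\det F_{xy}$ is a path metric on $T$. Its edge lengths lie in $[\lambda_0,\lambda_1]$, where now
$$\lambda_0=-\tfrac12\log a_1,\qquad\lambda_1=-2\log a_0+\nu\log(1/\epsilon).$$
Let $\hat F_{xy}$ be the matrix of observed frequencies, and for $x\ne y$ define
$$d_{xy}=-\log\max\big(\det\hat F_{xy},\ k^{-1/2}\big).\tag{8}$$
The cap depends only on $k$. All sums are now finite. Ties may be broken arbitrarily, so the table may have a split for every quartet.

**Theorem 7** *Under these assumptions there is $C=C(\nu,a_0,a_1,\epsilon)$ such that, if*
$$\log k\ \ge\ C\,\big(depth(T)+\log\log n\big),$$
*then IM applied to any possibly tie-broken table of the distances (8) returns $T$ with probability $1-O(1/n)$. The bound on $k$ is polynomial for all trees, and polylogarithmic for almost all trees under the uniform and Yule-Harding distributions.*

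**Proof.** By Hoeffding's inequality, with probability $1-O(1/n)$ all entries of all matrices $\hat F_{xy}$ are within $\sqrt{2\log n/k}$ of their means. A nonnegative matrix whose entries sum to 1 has cofactors of absolute value at most 1. Hence
$$|\det\hat F_{xy}-e^{-D_{xy}}|\le\eta,\qquad\text{where }\eta=\nu^2\sqrt{2\log n/k}.$$

Choose $\delta$ as in Section 6, and put $e^{-M}=\eta/\delta$. If $D_{xy}\le M$, then $\det\hat F_{xy}\ge\eta\ge k^{-1/2}$. The cap is then inactive and the relative error is at most $\delta$, so (A1) holds. If $D_{xy}>M$, then
$$M-\lambda_0/2<d_{xy}\le\tfrac12\log k=M+\tfrac12\log\log n+O(1).$$
So (A2) holds with $E=\frac12\log\log n+O(1)$, and (A3) is automatic.

For large $C$ we have $M\ge72(\Delta+E)$, and Theorem 4 applies. The last assertion follows from $depth(T)\le\log_2n$ and Theorem 1(iii). □

## 8 Summary and future research

Under the Neyman model with fixed bounds on the mutation probabilities, the unweighted four-point splits determine every tree from sequences of polynomial length, and almost every tree from sequences of polylogarithmic length. The slow convergence of the Naive Method, and of maximizing the number of satisfied splits, is therefore caused by the way the splits are assembled.

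These results concern the information in the table. We have not optimized the constant 72, the exponent in Theorem 5 is much larger than that of WAM, and we do not claim that IM is practical.

Three questions remain open.

1. For the distances (2), Theorems 5 and 6 leave out the range $n^\kappa<k<n^b$. Can the splits alone give the tree for every $k$ satisfying (1)?

2. Our proofs use the way the Four-Point Method behaves on distant leaves, under the conventions (2) and (8). Do similar results hold for splits estimated by maximum likelihood?

3. Can a polynomial sequence length guarantee be obtained in $O(n^4)$ time, the time needed to read the table?
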